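# Sharp Confidence Bounds for Neural Network Estimators: Fault Detection at the Chi-Squared Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hashemi, Fazlyab and Ruths propagate $q$ confidence ellipsoids of level $\bar p$ through a ReLU network. They obtain an output ellipsoid of level $\bar p^{\,q}$, and an anomaly detector with false alarm rate at most $1-\bar p^{\,N+2}$ for an estimator with $N$ past measurements. For Gaussian noise and $\bar p\ge0.92$, we improve these bounds to $\bar p$ and $1-\bar p$. Both are best possible. Our linear matrix inequality contains theirs, is lossless for affine maps, and at equal confidence can give a bound smaller by a factor of order $\sqrt{q\ln q}$. The main tool is a Scheffé-type theorem that allows the multipliers to be optimized after the data are seen. An adaptive form of the detector reduces to the chi-squared detector away from the switching surfaces of the network.

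## I. Introduction

A model-based detector raises an alarm when a measurement is too far from its prediction. For a linear model with Gaussian noise, the chi-squared distribution gives the exact threshold for a desired false alarm rate. When the model is a neural network fed with noisy measurements, the law of the residual depends on the unknown true trajectory, and the threshold must be valid for every trajectory.

Hashemi, Fazlyab and Ruths [1] gave such a threshold using the quadratic constraints (QCs) of [2], [3]. Their main theorem is a linear matrix inequality (LMI) that encloses the image of a product of $q$ ellipsoids. Each measurement is truncated separately, so the confidence levels multiply. The resulting false alarm bound $1-\bar p^{\,N+2}$ tends to one as the window grows. It can also be far from the truth: they report rates of 0.7% and 0% against bounds of 14.26% and 22.62%, and leave this gap for future work.

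Later research has tightened the worst-case description of the network through completely positive formulations [4], richer QCs [5], [6], exactness results for one hidden layer [7], and scalable propagation [8]. Even an exact description would not remove the dependence on $N$, as the Appendix shows. Among probabilistic methods, Kishida [9] allows general input QCs under moment information, and so pays Chebyshev-type tails. The methods of [10]–[12] can exploit Gaussian noise, but they start from a specified input mean, which a detector does not know. Sample-based tuning [13] needs calibration data distributed like the data seen in operation.

In this paper the semidefinite program chooses the input confidence region itself, among all quadratic forms with bounded norm and trace. Theorem 1 shows that every such choice retains the chi-squared confidence level. It accepts any convex cone of valid QCs, so better network descriptions can be combined with it. Theorem 2 shows that all directional bounds hold on one event of that same probability. This gives a detector with the sharp false alarm bound (Proposition 1). We also prove a converse for nonlinear networks of any depth (Proposition 2).

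## II. Background

We keep the setting of [1]. An unknown deterministic trajectory is observed through
$$y_k=y_k^*+v_k\in\mathbb R^p,$$
where $y_k^*$ is the noise-free output and the $v_k\sim\mathcal N(0,\Sigma_v)$ are independent, with $\Sigma_v\succ0$. This is the noise model under which [1] calibrates its ellipsoids. The vector $\mathcal Y$ stacks $y_k,\dots,y_{k-N}$, and $\mathcal Y^*$ stacks their noise-free values. The estimate of $y_{k+1}$ is $f(\mathcal Y)$, where
$$a^t=W^{t-1}z^{t-1}+b^{t-1},\quad z^t=\phi(a^t)\in\mathbb R^{N_t}\ \ (1\le t\le\ell),\quad f(z^0)=W^\ell z^\ell+b^\ell, \tag{1}$$
and $\phi$ is the entrywise ReLU. We number the $m=N_1+\dots+N_\ell$ neurons layer by layer, and write $a_j,z_j$ for the input and output of neuron $j$.

As in [1], normal operation means $y^*_{k+1}=f(\mathcal Y^*)$. The residual is then
$$r=y_{k+1}-f(\mathcal Y)=v_{k+1}-\big(f(\mathcal Y)-f(\mathcal Y^*)\big). \tag{2}$$

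We write $\mathcal E(\mu,\Sigma)=\{x:(x-\mu)^\top\Sigma^{-1}(x-\mu)\le1\}$ and $P_d(\alpha)=\Pr[\chi^2_d\le\alpha]$. A single noise sample lies in $\mathcal E(0,\alpha\Sigma_v)$ with probability $\bar p=P_p(\alpha)$.

**Remark 1.** We will need $\alpha\ge p+2$. This holds in every dimension once $\bar p\ge0.92$, because $P_d(d+2)$ decreases in $d$ [14] and $P_1(3)<0.92$.

## III. Chi-Squared Anomaly Detector for Neural Networks

Let $\xi$ stack the whitened samples $\Sigma_v^{-1/2}v_i$ for $k-N\le i\le k+1$, so that $\xi$ is standard Gaussian. Let $\Delta a_j$ and $\Delta z_j$ be the differences between the values at $\mathcal Y$ and at $\mathcal Y^*$. Since $\Delta z_j=s_j\Delta a_j$ for some slope $s_j\in[0,1]$, we have
$$\Delta a_j=A_j(s)\xi,\qquad r=A(s)\xi .$$
These matrices come from (1) and (2) by deleting the biases and replacing neuron $i$ with multiplication by $s_i$. The row $A_j(s)$ involves only $s_1,\dots,s_{j-1}$.

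The difficulty is that $s$ depends on $\xi$. For a nonempty bounded set $\mathcal A$ of $d\times n$ matrices, define $h_{\mathcal A}(c)\ge0$ by
$$h_{\mathcal A}(c)^2=\min\{\operatorname{tr}S:\ S\succeq A^\top cc^\top A\ \text{ for all }A\in\mathcal A\}. \tag{3}$$
Theorem 2 in Section IV shows that, for $\alpha\ge d+2$,
$$\Pr\big[\,|c^\top A\xi|\le\sqrt\alpha\,h_{\mathcal A}(c)\ \text{ for all }c\in\mathbb R^d,\ A\in\mathcal A\,\big]\ge P_d(\alpha). \tag{4}$$
We first build the detector from this fact.

### A. Detector Definition

A *pattern* is a product $\omega=\omega_1\times\dots\times\omega_m$ in which each $\omega_j$ is $\{0\}$, $\{1\}$ or $[0,1]$. In these three cases we substitute $\Delta z_j=0$, $\Delta z_j=\Delta a_j$ or $\Delta z_j=(\Delta a_j+\epsilon_j)/2$. In the last case neuron $j$ is called *free*, and $\epsilon_j$ is a new variable. With $w=(\xi,\epsilon)$, the substitution gives linear expressions
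$$\Delta a_j=\beta_j^\top\xi+\sum_{i<j,\ i\text{ free}}L_{ji}\epsilon_i,\qquad r=Rw. \tag{5}$$
For a free neuron, let $Q_j$ be the matrix of the form $\Delta a_j^2-\epsilon_j^2$. Its nonnegativity is the incremental QC used in [15], [16]. Define $\rho_\omega(r)$ as the supremum of $c^\top r$ over all $(c,S,\lambda)$ with
$$\begin{bmatrix}\operatorname{diag}(S,0)-\sum_{j\text{ free}}\lambda_jQ_j&R^\top c\\ c^\top R&1\end{bmatrix}\succeq0,\qquad \operatorname{tr}S\le1,\qquad\lambda\ge0. \tag{6}$$
If no neuron is free, the feasible $c$ are those with $\|R^\top c\|\le1$. Then $\rho_\omega(r)^2=r^\top(RR^\top)^{-1}r$ is the chi-squared statistic.

**Definition 1.** Fix $\alpha\ge p+2$ and $\kappa\ge\sqrt3$. For $j=1,\dots,m$, form (5) from $\hat\omega_1,\dots,\hat\omega_{j-1}$ and set
$$\hat\sigma_j=\|\beta_j\|+\sum_{i<j,\ i\text{ free}}|L_{ji}|\hat\sigma_i,\qquad
\hat\omega_j=\begin{cases}\{1\},&a_j(\mathcal Y)>2\kappa\hat\sigma_j,\\ \{0\},&a_j(\mathcal Y)<-2\kappa\hat\sigma_j,\\ [0,1],&\text{otherwise.}\end{cases}$$
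The detector raises an alarm when $\rho_{\hat\omega}(r)>\sqrt\alpha$. We also allow $\kappa=\infty$, meaning that every neuron is free.

As in [1], each time step costs one semidefinite program. Put $\eta=m(1-P_1(\kappa^2))\le me^{-\kappa^2/2}$, with $\eta=0$ for $\kappa=\infty$.

**Proposition 1.** *For every network, window length and trajectory:*

1. *The false alarm rate is at most $1-\bar p+\eta$. For $\kappa=\infty$ it is at most $1-\bar p$.*
2. *Let $\kappa<\infty$, and let $s^*\in\{0,1\}^m$ indicate the neurons active at $\mathcal Y^*$. Suppose $|a_j(\mathcal Y^*)|>3\kappa\|A_j(s^*)\|$ for all $j$. Then, with probability at least $1-\eta$, the detector agrees with the chi-squared test for the covariance $A(s^*)A(s^*)^\top$. Its false alarm rate is within $\eta$ of $1-\bar p$.*

*Proof.* Write $h_\omega$ for (3) with $\mathcal A=\{A(s):s\in\omega\}$. Write $\sigma_j(\omega)$ for $h_{\mathcal A}(1)$ with $\mathcal A=\{A_j(s):s\in\omega\}$. Both increase with $\omega$, and $\sigma_j(\omega)$ depends only on $\omega_1,\dots,\omega_{j-1}$.

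We begin with two deterministic facts. First, (6) implies $h_\omega(c)\le1$. Indeed, for $s\in\omega$ and any $x$, take $w=(x,\epsilon)$ with $\epsilon_j=(2s_j-1)A_j(s)x$. Then $w^\top Q_jw\ge0$ and $Rw=A(s)x$, so the Schur complement of (6) gives $(c^\top A(s)x)^2\le x^\top Sx$.

Second, $\hat\sigma_j\ge\sigma_j(\hat\omega)$. Define recursively, reading $0/0$ as $0$,
$$S_j=\frac1{\hat\sigma_j}\Big(\frac{\beta_j\beta_j^\top}{\|\beta_j\|}+\sum_{i<j,\ i\text{ free}}|L_{ji}|\hat\sigma_iS_i\Big).$$
By induction, (5) and Cauchy–Schwarz, $\operatorname{tr}S_j\le1$ and $(A_j(s)x)^2\le\hat\sigma_j^2\,x^\top S_jx$ for all $s\in\hat\omega$.

(1) Suppose $\kappa<\infty$. Define a nonrandom pattern $\omega^*$ recursively. With $\sigma_j^*=\sigma_j(\omega^*)$, let $\omega_j^*$ be $\{1\}$ if $a_j(\mathcal Y^*)>\kappa\sigma_j^*$, $\{0\}$ if $a_j(\mathcal Y^*)<-\kappa\sigma_j^*$, and $[0,1]$ otherwise. Let $\Omega$ be the event that $|A_j(s)\xi|\le\kappa\sigma_j^*$ for all $j$ and all $s\in\omega^*$. By (4) with $d=1$ and a union bound, $\Pr[\Omega]\ge1-\eta$.

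We claim that on $\Omega$ the true slopes can be chosen with
$$s_j\in\omega_j^*\subseteq\hat\omega_j\quad\text{for all }j. \tag{7}$$
Assume this for all indices below $j$. Then $|\Delta a_j|\le\kappa\sigma_j^*$. A neuron that is not free in $\omega^*$ therefore keeps its sign, and we may take $s_j\in\omega_j^*$. Also $\hat\sigma_j\ge\sigma_j(\hat\omega)\ge\sigma_j^*$. If $\hat\omega_j=\{1\}$, then
$$a_j(\mathcal Y^*)>2\kappa\hat\sigma_j-\kappa\sigma_j^*\ge\kappa\sigma_j^*,$$
so $\omega_j^*=\{1\}$. The case $\hat\omega_j=\{0\}$ is symmetric, and (7) follows. For $\kappa=\infty$, take $\omega^*=[0,1]^m$ and let $\Omega$ be the sure event.

Now apply (4) to the nonrandom family $\{A(s):s\in\omega^*\}$, and intersect that event with $\Omega$. With probability at least $\bar p-\eta$, every $c$ feasible in (6) for $\hat\omega$ satisfies
$$c^\top r\le\sqrt\alpha\,h_{\omega^*}(c)\le\sqrt\alpha\,h_{\hat\omega}(c)\le\sqrt\alpha ,$$
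and there is no alarm.

(2) By induction, $\omega_j^*=\{s_j^*\}$ and $\sigma_j^*=\|A_j(s^*)\|$. If $\hat\omega_i=\omega_i^*$ for all $i<j$, then $\hat\sigma_j=\sigma_j^*$. On $\Omega$, the value $a_j(\mathcal Y)$ then has the sign of $a_j(\mathcal Y^*)$ and modulus above $2\kappa\hat\sigma_j$. Hence $\hat\omega=\{s^*\}$ and $r=A(s^*)\xi$ on $\Omega$. The matrix $A(s^*)$ has rank $p$, because it contains the block $\Sigma_v^{1/2}$. So $\rho_{\hat\omega}(r)^2$ coincides on $\Omega$ with a $\chi^2_p$ variable. ∎

**Remark 2.** The margin condition holds for all sufficiently small noise, provided no $a_j(\mathcal Y^*)$ vanishes. Spending a small probability $\eta$ to localize an unknown parameter is an idea of Berger and Boos [17]; see also [18], and [12] for Gaussian bands on individual neurons. If the model error $y^*_{k+1}-f(\mathcal Y^*)$ is only known to lie in a set, part 1 remains true after that set is added to the acceptance region.

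## IV. Confidence of Prediction

Consider the network (1) with input $\Gamma=(\gamma_1,\dots,\gamma_q)$, where the $\gamma_i\sim\mathcal N(\mu_i,\Sigma_i)$ are independent and have dimensions $n_i$. Let $\xi$ now stack the vectors $\xi_i=\Sigma_i^{-1/2}(\gamma_i-\mu_i)$. The confidence ellipsoid $\mathcal E(\mu_i,\alpha\Sigma_i)$ is the set where $\|\xi_i\|^2\le\alpha$.

Put $\mathbf z=(z^0,\dots,z^\ell,1)$. For a matrix $U\succ0$ and a vector $V$, write
$$\xi=E\mathbf z,\qquad 1=e^\top\mathbf z,\qquad Uf(\Gamma)+V=F\mathbf z,$$
where $e$ is the last basis vector and $F=[\,0\ \ \ UW^\ell\ \ \ Ub^\ell+V\,]$.

**Definition 2.** A convex cone $\mathcal Q$ of symmetric matrices is a *QC for the network on a fixed Borel set $\mathcal D$* if $\mathbf z^\top Q\mathbf z\ge0$ for all $Q\in\mathcal Q$ and $\Gamma\in\mathcal D$. It is *global* if $\mathcal D$ is the whole space.

The activation multipliers of [1]–[3] give such cones, and the ReLU constraints in [2, Lemma 4] are global. For a positive integer $d$, we will describe the input by a matrix in
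$$\mathcal T_d=\{T:\ 0\preceq T\preceq I,\ \operatorname{tr}T\le d\}.$$

**Lemma 1.** *If $\xi$ is standard Gaussian, $T\in\mathcal T_d$ and $\alpha\ge d+2$, then $\Pr[\xi^\top T\xi\le\alpha]\ge P_d(\alpha)$.*

The case $d=1$, and the deformation used below, are due to Székely and Bakirov [19]. Convex combinations of independent $\chi_d^2$ variables are treated in [20]. For general spectra, the threshold $d+2$ is the one conjectured by Hallman [21, Conjecture 3]; the lemma gives the upper-tail comparison for integer $d$. The additional step is always to deform the two *smallest* weights.

*Proof.* We have $\xi^\top T\xi=\sum_i\lambda_i\zeta_i^2$, with independent standard normal $\zeta_i$ and $0<\lambda_i\le1$. Appending terms only lowers the probability, so assume $\sum_i\lambda_i=d$. If all weights equal 1, we are done. Otherwise at least two lie in $(0,1)$.

Let $\lambda_2\le\lambda_1$ be the two smallest weights. Raise $\lambda_1$ and lower $\lambda_2$ at unit speed until $\lambda_1=1$ or $\lambda_2=0$. This reduces the number of weights in $(0,1)$. By induction and continuity, it suffices to show that the distribution function $\Psi$ of the sum does not increase at $\alpha$ during the motion.

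The Laplace transform of $\Psi$ is $u^{-1}\prod_i(1+2\lambda_iu)^{-1/2}$. Its time derivative is $2(\lambda_1-\lambda_2)\,u\,\hat g(u)$, where
$$\hat g(u)=\prod_i(1+2\lambda_iu)^{-k_i},\qquad k_1=k_2=\tfrac32,\quad k_i=\tfrac12\ \ (i>2).$$
This is the transform of the density $g$ of a sum of independent gamma variables, with mean $\mu=\sum_i2k_i\lambda_i=d+2\lambda_1+2\lambda_2$. Since $\sum_ik_i\ge3$, we have $g\in C^1(\mathbb R)$ and $g(0)=0$. Inverting the transform gives
$$\dot\Psi(\alpha)=2(\lambda_1-\lambda_2)\,g'(\alpha).$$
Sums of independent gamma variables are self-decomposable, hence unimodal [22]. It remains to show that a mode $x_0$ of $g$ satisfies $x_0\le d+2$.

Let $g_i$ be the convolution of $g$ with the exponential density of mean $2\lambda_i$. Comparing Laplace transforms gives
$$xg(x)=\sum_i2k_i\lambda_i\,g_i(x),\qquad 2\lambda_ig_i'=g-g_i. \tag{8}$$
The numbers $\delta_i=g(x_0)-g_i(x_0)$ are nonnegative, because $x_0$ maximizes $g$. Differentiating the first identity at $x_0$ gives $g(x_0)=\sum_ik_i\delta_i$. Since $\lambda_2$ remains the smallest weight, (8) also gives
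$$(\mu-x_0)\,g(x_0)=\sum_i2k_i\lambda_i\delta_i\ge2\lambda_2\,g(x_0).$$
Thus $x_0\le\mu-2\lambda_2=d+2\lambda_1\le d+2$. ∎

We can now strengthen Theorem 1 of [1].

**Theorem 1.** *Let $\mathcal Q$ be a QC for the network on $\mathcal D$. Suppose $U\succ0$, $V$, $T$, $\tau$ and $Q\in\mathcal Q$ satisfy*
$$\begin{bmatrix}(\alpha\tau-1)ee^\top-E^\top TE+Q&F^\top\\F&-I\end{bmatrix}\preceq0,\qquad0\preceq T\preceq\tau I,\qquad\operatorname{tr}T\le d\tau. \tag{9}$$
*Put $\mathcal E_f=\mathcal E(-U^{-1}V,U^{-2})$.*

1. *We have $f(\Gamma)\in\mathcal E_f$ for every $\Gamma\in\mathcal D$ with $\xi^\top T\xi\le\alpha\tau$. If $\alpha\ge d+2$, then*
$$\Pr[f(\Gamma)\in\mathcal E_f]\ge P_d(\alpha)-\Pr[\Gamma\notin\mathcal D].$$
2. *Let $d\ge\max_in_i$. Every solution of the LMI in [1, Theorem 1] for the ellipsoids $\mathcal E(\mu_i,\alpha\Sigma_i)$ gives a solution of (9) with the same $U,V,Q$. For this solution, the region $\xi^\top T\xi\le\alpha\tau$ contains the product of those ellipsoids.*
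3. *Let $\ell=0$, so that $f(\Gamma)=f_0+J\xi$, and let $J$ have $d$ independent rows. Then (9) has a solution with $\mathcal E_f=\mathcal E(f_0,\alpha JJ^\top)$. This ellipsoid has probability exactly $P_d(\alpha)$, and no Borel set of that probability has smaller volume.*

*Proof.* (1) Take the Schur complement in (9) and evaluate it at $\mathbf z$. For $\Gamma\in\mathcal D$,
$$\|Uf(\Gamma)+V\|^2\le1+\xi^\top T\xi-\alpha\tau-\mathbf z^\top Q\mathbf z\le1+\xi^\top T\xi-\alpha\tau.$$
This gives the inclusion. If $\tau>0$, apply Lemma 1 to $T/\tau$. If $\tau=0$, then $T=0$ and the inclusion holds on all of $\mathcal D$.

(2) The LMI of [1] is the first inequality in (9), with the form $\alpha\tau-\xi^\top T\xi$ replaced by $\sum_i\tau_i(1-\|\xi_i\|^2/\alpha)$, where $\tau_i\ge0$. The two forms agree for
$$T=\alpha^{-1}\operatorname{diag}(\tau_1I_{n_1},\dots,\tau_qI_{n_q}),\qquad\tau=\alpha^{-1}\textstyle\sum_i\tau_i.$$
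Then $0\preceq T\preceq\tau I$ and $\operatorname{tr}T\le d\tau$, and the common form is nonnegative on the product.

(3) Take $Q=0$, $\tau=1/\alpha$, $U=(\alpha JJ^\top)^{-1/2}$, $V=-Uf_0$ and $T=J^\top U^2J$. Then $T/\tau$ is a projection of rank $d$, and the Schur complement vanishes. The ellipsoid is a superlevel set of the density of $f(\Gamma)$, so it has the least volume for its probability. ∎

In particular, take $n_i=d=p$, $\alpha\ge p+2$ and a global QC. Then *the very ellipsoid computed in [1] has confidence at least $\bar p$, rather than $\bar p^{\,q}$*, and $f(\Gamma)=\gamma_1$ shows that $\bar p$ is sharp. Minimizing $-\log\det U$ subject to (9) keeps this confidence and never gives a larger volume. The Appendix shows that the reduction is unbounded.

### A. Simultaneous Bounds

In Theorem 1 the multipliers are fixed before the noise is drawn. The detector optimizes them afterwards, so it needs one event on which all its certificates hold. For a single matrix, the next result is Scheffé's theorem [23]. The quantity (3) is a 2-summing norm in the sense of Pietsch [24]. The projection $\Pi$ in the proof is the usual leverage-score device, which by itself bounds only $\operatorname{tr}T$. The splitting of the vectors $x_i$ also secures $T\preceq I$, which is what allows Lemma 1 to be applied with no loss.

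**Theorem 2.** *For every nonempty bounded set $\mathcal A$ of $d\times n$ matrices there is $T\in\mathcal T_d$ such that*
$$(c^\top Ax)^2\le h_{\mathcal A}(c)^2\;x^\top Tx\qquad\text{for all }A\in\mathcal A,\ c\in\mathbb R^d,\ x\in\mathbb R^n.$$
*Consequently (4) holds for $\alpha\ge d+2$, with equality when $\mathcal A$ consists of one matrix of rank $d$.*

*Proof.* Take finitely many triples $(A_i,c_i,x_i)$ with $A_i\in\mathcal A$ and $h_{\mathcal A}(c_i)\le1$. Let $S_i$ attain (3) for $c_i$. Let $X=\sum_ix_ix_i^\top$ have eigenvalues $\nu_1\ge\nu_2\ge\cdots$, padded with zeros. We first show that
$$\sum_i(c_i^\top A_ix_i)^2\le d+\sum_j(\nu_j-1)_+ . \tag{10}$$

Let $M$ have the eigenvectors of $X$ and the eigenvalues $1/\max(1,\nu_j)$. Split $x_i=u_i+w_i$ with $u_i=Mx_i$, and put
$$G=\sum_iu_iu_i^\top=MXM\preceq I.$$
Each $w_i$ lies in the span of the eigenvectors with $\nu_j>1$, where $I-G$ has the positive eigenvalues $1-1/\nu_j$. With $\delta_i=w_i^\top(I-G)^\dagger w_i$, we therefore have
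$$w_iw_i^\top\preceq\delta_i(I-G),\qquad\sum_i\delta_i=\sum_{\nu_j>1}\frac{\nu_j(1-1/\nu_j)^2}{1-1/\nu_j}=\sum_j(\nu_j-1)_+ .$$
It follows that
$$(c_i^\top A_iw_i)^2\le w_i^\top S_iw_i\le\delta_i\operatorname{tr}\big(S_i(I-G)\big). \tag{11}$$

Let $B$ be the matrix with columns $A_lu_l\in\mathbb R^d$, and let $\Pi$ be the orthogonal projection onto its row space. Then $B=B\Pi$, $\sum_l\Pi_{li}^2=\Pi_{ii}$ and $\operatorname{tr}\Pi\le d$. Since $S_i\succeq A_l^\top c_ic_i^\top A_l$ for every $l$,
$$(c_i^\top A_iu_i)^2=\Big(\sum_l\Pi_{li}\,c_i^\top A_lu_l\Big)^2\le\Pi_{ii}\sum_lu_l^\top S_iu_l=\Pi_{ii}\operatorname{tr}(S_iG). \tag{12}$$
Adding the square roots of (11) and (12) and using Cauchy–Schwarz gives
$$(c_i^\top A_ix_i)^2\le(\Pi_{ii}+\delta_i)\operatorname{tr}S_i\le\Pi_{ii}+\delta_i.$$
Summing over $i$ proves (10).

Apply (10) to the vectors $x_i/\sqrt t$, multiply by $t$, and let $t\downarrow\nu_d$. This yields
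$$\sum_i(c_i^\top A_ix_i)^2\le\nu_1+\dots+\nu_d=\max_{T\in\mathcal T_d}\sum_ix_i^\top Tx_i.$$
Replacing $x_i$ by $\sqrt{\theta_i}\,x_i$ shows that, for every probability vector $\theta$,
$$\max_{T\in\mathcal T_d}\sum_i\theta_i\big(x_i^\top Tx_i-(c_i^\top A_ix_i)^2\big)\ge0.$$
By the minimax theorem, one $T\in\mathcal T_d$ makes every bracket nonnegative. By compactness of $\mathcal T_d$, one $T$ serves all triples with $h_{\mathcal A}(c)\le1$. Homogeneity in $c$ gives the stated inequality, and Lemma 1 gives (4).

For $\mathcal A=\{A\}$ of rank $d$, we have $h_{\mathcal A}(c)=\|A^\top c\|$. The event in (4) is then $\xi^\top A^\top(AA^\top)^{-1}A\xi\le\alpha$, which has probability $P_d(\alpha)$. ∎

**Remark 3.** The confidence bounds above use Gaussianity only through Lemma 1. For any zero-mean $\xi$ with identity covariance, Markov's inequality can replace it. The false alarm bound becomes $p/\alpha+m/\kappa^2$, which is again independent of $N$.

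### B. Application to the Size of the Prediction Bound

For $\kappa=\infty$ the detector accepts the residuals in $\sqrt\alpha\,\mathcal Z$, where $\mathcal Z=\{r:\rho_{[0,1]^m}(r)\le1\}$. This set does not depend on the biases. We compare it with every other symmetric convex acceptance region that is valid for all biases.

**Proposition 2.** *Fix the weights, $\ell\ge1$, $\Sigma_v$ and $\mathcal Y^*$. Let $\mathcal K=-\mathcal K$ be closed and convex. Suppose that, for every choice of biases, the right side of (2) lies in $\mathcal K$ with probability at least $0.92$. Then*
$$\mathcal Z\subseteq22\,\Lambda\,\mathcal K,\qquad\Lambda=\prod_{t=1}^{\ell-1}\sqrt{4\pi\ln(2N_t)}.$$

*Proof.* Fix $c\ne0$. Put $K=\sup_{x\in\mathcal K}c^\top x$, which we may assume finite, and $\sigma_0=(c^\top\Sigma_vc)^{1/2}$. Let $\hat h^2$ be the infimum of $\operatorname{tr}S$ subject to the matrix inequality in (6) and $\lambda\ge0$. It suffices to show $\hat h<22\Lambda K$. Then $c/(22\Lambda K)$ is feasible in (6), so $c^\top r\le22\Lambda K$ on $\mathcal Z$.

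*Upper bound on $\hat h$.* The program is strictly feasible: by the triangular form of (5), we can choose $\lambda_m,\dots,\lambda_1$ and then $S$ successively large. Strong duality provides a covariance matrix for $w$, and hence a centered Gaussian vector $w=(\xi,\epsilon)$, with
$$\operatorname{Cov}\xi=I,\qquad\mathbb E\epsilon_j^2\le\mathbb E\Delta a_j^2,\qquad\mathbb E(c^\top Rw)^2=\hat h^2.$$
Let $\sigma^t$ list the standard deviations of the entries of $\Delta a^t$ under this law. Those of $\Delta z^t=(\Delta a^t+\epsilon^t)/2$ are no larger. Define
$$\Phi_t(x)=\max|c^\top W^\ell D_\ell\cdots W^tD_tx|,$$
where the $D$'s are diagonal with entries in $[-1,1]$. This seminorm is monotone in the absolute values of the entries of $x$, and $\Phi_{t+1}(W^tx)\le\Phi_t(x)$. The largest modulus among $N_t$ standard normal variables has mean at most $\sqrt{2\ln(2N_t)}$. With Jensen's inequality, this gives
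$$\Phi_{t+1}(\sigma^{t+1})\le\sqrt{\tfrac\pi2}\,\mathbb E\Phi_{t+1}(\Delta a^{t+1})\le\sqrt{\tfrac\pi2}\,\mathbb E\Phi_t(\Delta z^t)\le\sqrt{\pi\ln(2N_t)}\,\Phi_t(\sigma^t).$$
The triangle inequality in $L^2$ gives $\hat h\le\sigma_0+\Phi_\ell(\sigma^\ell)$.

Let $\Theta$ be the maximum defining $\Phi_1(\sigma^1)$ when the diagonal entries are restricted to $\{0,1\}$. The unrestricted maximum is attained at sign matrices, each a difference of two such matrices. So $\Phi_1(\sigma^1)\le2^\ell\Theta$, and
$$\hat h\le\sigma_0+2\Lambda\Theta. \tag{13}$$

*Lower bound on $K$.* We return to the true network, whose first-layer increments also have standard deviations $\sigma^1$. Take $D_1,\dots,D_\ell$ attaining $\Theta$, and set $u^\top=c^\top W^\ell D_\ell\cdots W^1D_1$. The nonzero products $u_j\sigma_j^1$ share one sign, since otherwise zeroing an entry of $D_1$ would increase the maximum.

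Choose the biases so that the first-layer neurons selected by $D_1$ have input $0$ at $\mathcal Y^*$. Give every other neuron input $L$ or $-L$, according as its diagonal entry is 1 or 0. The increments are bounded by a multiple of $\|\xi\|$ that does not depend on the biases. Hence, with probability tending to one as $L\to\infty$,
$$\pm c^\top r=\sigma_0\zeta+Z,\qquad Z=\sum_j|u_j|\,\phi(\Delta a_j^1)\ge0,$$
where $\zeta$ is standard normal and independent of $Z$.

We have $\mathbb EZ=\Theta/\sqrt{2\pi}$ and $\mathbb EZ^2\le\Theta^2/2$. The Paley–Zygmund inequality gives
$$\Pr[Z\ge\tfrac14\mathbb EZ,\ \zeta\ge0]\ge\frac9{32\pi}>0.08.$$
Also $\Pr[\zeta\ge1]>0.08$. The hypothesis on $\mathcal K$ thus forces $\Theta\le4\sqrt{2\pi}\,K$ and $\sigma_0\le K$. By (13), $\hat h\le(1+8\sqrt{2\pi}\,\Lambda)K<22\Lambda K$. ∎

The factor depends on neither the weights nor $N$, and it is an absolute constant for one hidden layer. If $\ell=1$ and $W^0$ has full row rank, varying the biases is equivalent to varying $\mathcal Y^*$. The comparison then covers every such region that is valid at all inputs of the given network.

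## V. Examples

Both examples are evaluated in closed form, with $\bar p=0.95$. In each we grant the detector of [1] the exact prediction set.

### A. Linear Beam and Slider

Take the dynamics $y^*_{k+1}=By^*_k$ of [1], where $B$ is $0.8$ times a plane rotation. Let $\Sigma_v=I$, $N=1$ and $f(\mathcal Y)=(By_k+B^2y_{k-1})/2$.

The detector of [1] accepts $\|r\|\le(1+0.4+0.32)\sqrt\alpha\approx4.21$. Its guarantee is 14.26%, while its true rate is 0.09%. To guarantee 5%, it needs radius $4.91$. Definition 1 accepts $\|r\|\le\sqrt{\alpha(1+0.4^2+0.32^2)}\approx2.75$, and its rate is exactly 5%.

### B. Nonlinear Level Estimator

Let $y^*_k$ be a constant nonnegative level, $\Sigma_v=1$, $q=N+1$ and $f(\mathcal Y)=\phi(q^{-1}\sum_iy_{k-i})$. For $\kappa=\infty$ we have $r=(v_{k+1}-\Delta a/2)-\epsilon/2$. Cauchy–Schwarz on these two terms gives a feasible point of (6), so the threshold on $|r|$ is at most
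$$\sqrt\alpha\Big(\sqrt{1+\tfrac1{4q}}+\tfrac1{2\sqrt q}\Big).$$
For $N=3$ this is $2.51$, with a 5% guarantee at every level, including zero.

At levels well above zero, the detector of [1] uses threshold $3.92$ for a 22.62% guarantee, or $5.14$ for 5%. As $N$ grows with the guarantee held at 5%, our bound tends to $1.96$, while that threshold grows like $2\sqrt{2\ln N}$.

## VI. Conclusion

Confidence levels need not multiply when several noisy measurements pass through a neural network. A matrix multiplier with bounded norm and trace retains the chi-squared level of a single measurement. The resulting detector has false alarm rate at most $1-\bar p$ for every window length, and its adaptive form attains that rate, up to $\eta$, away from the switching surfaces.

The gain comes from the treatment of the noise; we do not tighten the worst-case image of a prescribed product of ellipsoids. Near a switching surface, our acceptance region need not be contained in that of [1], and its false alarm rate may still fall below the bound.

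## Appendix: Comparison of the Matrix Multiplier Approach with Earlier Approaches

Let $\gamma_1,\dots,\gamma_q$ be standard normal, $a=q^{-1}\sum_i\gamma_i$ and $f(\Gamma)=z=\phi(a)$. Fix a confidence level $1-\delta=P_1(\alpha)\ge0.92$. In (9) take
$$d=1,\qquad\tau=1/\alpha,\qquad T=\mathbf 1\mathbf 1^\top/(q\alpha),\qquad U=\sqrt{q/\alpha},\qquad V=0,$$
and the global QC $(2q/\alpha)\,z(a-z)\ge0$. The Schur complement is the form $-(q/\alpha)(a-z)^2$. So Theorem 1 certifies an interval of length $2\sqrt{\alpha/q}$.

The earlier approaches give the following, even with an exact description of the network.

* **A product of confidence intervals, as in [1].** It needs $P_1(\alpha')^q\ge1-\delta$, so $\alpha'\sim2\ln q$ at best. Its image is $[0,\sqrt{\alpha'}]$, which is longer by a factor of order $\sqrt{q\ln q}$.
* **One stacked ellipsoid, as in [2].** It needs $P_q(\alpha'')\ge1-\delta$, so $\alpha''\sim q$ at best. Its image is $[0,\sqrt{\alpha''/q}]$, which is longer by a factor of order $\sqrt q$.
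* **Two moments only, as in [9].** Two-point laws for $a$ force length at least $\sqrt{(1-\delta)/(\delta q)}$. As $\delta\to0$, this is longer by a factor of order $(\delta\ln(1/\delta))^{-1/2}$.

Finally, computing the prediction set exactly cannot give the detector of [1] the bound $1-\bar p$. Take $p=1$, $\Sigma_v=1$, $y_k^*\equiv0$ and the ReLU network $f(\mathcal Y)=L\sum_{i=0}^N|y_{k-i}|$. The exact prediction set has lower endpoint $L\sum_i(|v_{k-i}|-\sqrt\alpha)_+$. Whenever some $|v_{k-i}|$ exceeds $\sqrt\alpha$, an alarm occurs for all large $L$. The limiting false alarm rate is therefore at least $1-\bar p^{\,N+1}$.
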